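\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{rem}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ing}{\operatorname{Ing}}
\allowdisplaybreaks

\title{On Simultaneous Group Violations of Rank Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Markin, Thomas and Oggier showed that five subgroups of a finite group cannot violate all of the first ten linear rank inequalities of Dougherty, Freiling and Zeger. We prove that, for a fixed labelling of the subgroups, at most four of the ten fail together. Exactly one set of four can fail, and it does so in a $p$-group for every prime $p$. We then construct $p$-groups with arbitrarily many subgroups such that every four of them, suitably ordered, violate the Ingleton inequality, and every five violate each of the first two inequalities of the list in a suitable order. For each $k\geq4$, we also construct arbitrarily many subgroups such that every $k$ of them violate a linear rank inequality, while no $k-1$ of them do.
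\end{abstract}
\maketitle

\section{Introduction}

Let $G_1,\ldots,G_N$ be subgroups of a finite group $G$. For $S\subseteq[N]=\{1,\ldots,N\}$, put $G_S=\cap_{i\in S}G_i$, with $G_\emptyset=G$. If $g$ is uniformly distributed in $G$, the random cosets $gG_i$, $i\in S$, have joint entropy
\[
h(S)=\log\frac{|G|}{|G_S|},
\]
in bits \cite{CY}. We call $h$ the \emph{entropy vector} of the subgroups. Conditional mutual information is the non-negative quantity
\[
I(S;T|U)=h(S\cup U)+h(T\cup U)-h(U)-h(S\cup T\cup U),
\]
and $U$ is omitted when it is empty. Direct products of groups, with the product subgroups, add entropy vectors. The subgroup $G$ itself gives a constant random variable.

A \emph{linear rank inequality} is a linear inequality which holds whenever $h(S)=\dim\sum_{i\in S}V_i$ for subspaces $V_i$ of a finite-dimensional vector space. The basic example is the Ingleton inequality \cite{Ingleton}
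\[
\Ing(1,2,3,4):=I(2;3|1)+I(2;3|4)+I(1;4)-I(2;3)\geq0,
\]
which for subgroups reads
\[
|G_{12}||G_{13}||G_{23}||G_{24}||G_{34}|\leq|G_2||G_3||G_{14}||G_{123}||G_{234}|.
\]
Groups violating it were found by Mao and Hassibi \cite{MH}, and further ones by Boston and Nan \cite{BN} and by Craven \cite{Craven}. It has six versions on four given variables, and by Mat\'u\v{s} and Studen\'y \cite{MS} at most one of them can fail.

For five variables, Dougherty, Freiling and Zeger \cite{DFZ} found 24 further inequalities. Markin, Thomas and Oggier \cite{MTO} studied the first ten, which we call the \emph{DFZ inequalities}. They showed that $S_4$ violates the first and the third, although it never violates the Ingleton inequality \cite{MH}. They also showed that these two cannot fail on the same labelled subgroups. Hence at most nine of the ten fail together, and we know of no better bound in the literature. We determine how far this non-existence result can be improved, both for five subgroups and for the Ingleton inequality among many subgroups.

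In Section \ref{sec:ten}, we lower nine to four, and show that only one set of four inequalities can fail together.

In Section \ref{sec:wreath}, we build subgroups of wreath products. They behave almost like a Markov chain, yet their pairwise mutual informations can be prescribed, up to a bounded error and terms depending on one subgroup only.

Section \ref{sec:viol} contains the violators, all of which can be taken in $p$-groups for any prime $p$. We first attain the bound four. We then show that the bound of one in six can be attained on all quadruples of $N$ subgroups at once. Thus there is no Ramsey-type extension of the non-existence results: however many subgroups are given, there need not be four which satisfy all six Ingleton inequalities. The same subgroups violate the first two DFZ inequalities and Kinser's inequalities \cite{Kinser} on every subset of the right size, suitably ordered. Next, for $N\geq k\geq4$, we find $N$ subgroups for which every $k$ violate a linear rank inequality and no $k-1$ do. Finally, we show that only $2^{\Theta(N^3\log N)}$ families of quadruples occur as the exact set of Ingleton violators.

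Our construction combines two known ideas. One is counting orbits of sequences, as in Chan and Yeung \cite{CY}. The other is perturbing a distribution which satisfies conditional independences, as in the work of Kaced and Romashchenko \cite{KR} on essentially conditional inequalities. As a by-product, our groups include the nilpotent and odd order Ingleton violators asked for in \cite[Question 5.2]{Craven}.

\section{Ten Group Inequalities}\label{sec:ten}

Denote the five variables by $A,B,C,D,E$, and abbreviate $I(A;B|C)$ to $(AB|C)$ and $I(A;B|C,D)$ to $(AB|CD)$. The $i$th DFZ inequality is $\Delta_i\geq0$, where
\begin{align*}
\Delta_1&=(AB|C)+(AB|D)+(CD|E)+I(A;E)-I(A;B),\\
\Delta_2&=(AB|C)+(AC|D)+(AD|E)+I(B;E)-I(A;B),\\
\Delta_3&=I(A;C)+(AB|D)+(BE|C)+(AD|CE)-I(A;B),\\
\Delta_4&=I(A;C)+(AB|DE)+(BD|C)+(AE|CD)-I(A;B),\\
\Delta_5&=I(A;C)+(BD|C)+(AE|D)+(AB|CE)+(BC|DE)-I(A;B),\\
\Delta_6&=I(A;C)+(BD|E)+(DE|C)+(AB|CD)+(AC|DE)-I(A;B),\\
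\Delta_7&=I(B;D)+(AC|D)+(AE|C)+(BD|CE)+(AB|DE)-I(A;B),\\
\Delta_8&=I(C;D)+I(C,D;E)+(AB|C)+(AB|D)+(AB|E)-2I(A;B),\\
\Delta_9&=I(A;C)+I(D;E)+(AB|D)+(AB|E)+I(B;D,E|C)-2I(A;B),\\
\Delta_{10}&=I(C;D)+I(A;E)+(AB|C)+(AB|D)+(BD|E)+(AC|DE)-2I(A;B).
\end{align*}
As in \cite{MTO}, a simultaneous violation of several of them refers to one fixed labelling of the five subgroups.

The first identity below is the incompatibility found in \cite{MTO}.

\begin{lem}\label{lem:sums}
The following identities hold. In particular, each left hand side is non-negative for any five subgroups.
{\small
\begin{align*}
\Delta_1+\Delta_3&=(AC|B)+(AD|B)+(BE|C)+(AB|D)+(AE|D)+(CD|AE),\\
\Delta_1+\Delta_5&=(AC|B)+(AE|B)+(BD|C)+(AB|D)+(AE|D)+(BC|AE)+(CD|BE),\\
\Delta_1+\Delta_7&=(BD|A)+(AE|B)+(AB|C)+(AE|C)+(AC|D)+(BD|AE)+(CD|BE),\\
\Delta_2+\Delta_4&=(BE|A)+(AC|B)+(BD|C)+(AC|D)+(AD|BE)+(AE|CD),\\
\Delta_2+\Delta_6&=(BD|A)+(AC|B)+(DE|C)+(BE|D)+(AC|E)+(AC|BD)+(AD|CE),\\
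\Delta_2+\Delta_8&=(BE|A)+(CD|A)+(DE|A)+(AC|B)+(AD|B)+(AB|C)+(CE|D),\\
\Delta_2+\Delta_9&=(BE|A)+(DE|A)+(AC|B)+(AD|B)+(BD|C)+(AC|D)+(BE|CD),\\
\Delta_3+\Delta_7&=(BD|A)+(AD|B)+(BD|C)+(AC|D)+(AE|BD)+(BE|CD)+(AC|DE),\\
\Delta_3+\Delta_8&=(BE|A)+(DE|A)+(AC|B)+(AD|B)+(CE|B)+(AB|D)+(CD|AE),\\
\Delta_4+\Delta_6&=(AC|B)+(AE|B)+(AC|E)+(BD|AC)+(DE|AC)+(BD|AE)+(AC|DE),\\
\Delta_4+\Delta_8&=(BD|A)+(DE|A)+(AC|B)+(AE|B)+(CD|B)+(CE|AD)+(AB|DE),\\
\Delta_5+\Delta_6&=(AC|B)+(AE|B)+(AC|D)+(BD|E)\\*
&\quad+(BD|AC)+(DE|AC)+(AC|BE)+(BC|DE),\\
\Delta_5+\Delta_7&=(BD|A)+(AC|B)+(BD|C)+(AC|D)\\*
&\quad+(AE|BC)+(AE|BD)+(BD|CE)+(BC|DE),\\
\Delta_5+\Delta_8&=(BD|A)+(DE|A)+(AC|B)+(AE|B)\\*
&\quad+(CD|B)+(BC|D)+(CE|BD)+(AB|CE),\\
\Delta_5+\Delta_{10}&=(BD|A)+(AC|B)+(AE|B)+(CD|B)\\*
&\quad+(AC|D)+(BC|AE)+(AE|CD)+(BD|CE),\\
\Delta_7+\Delta_8&=(BD|A)+(CD|A)+(CE|A)+(AC|B)\\*
&\quad+(AE|B)+(BD|C)+(DE|BC)+(AB|DE),\\
\Delta_9+\Delta_{10}&=2(BD|A)+(AC|B)+(AE|B)+(CD|B)+(DE|B)+(BE|CD)+(AC|DE),\\
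\Delta_1+\Delta_6+\Delta_8&=(BD|A)+(CD|A)+2(AC|B)+(AE|B)+(DE|B)\\*
&\quad+(DE|C)+(AB|D)+(CD|E)+(CE|AD)+(AB|CD).
\end{align*}}
\end{lem}

\begin{proof}
Let a word such as $ABD$ stand for $h(\{A,B,D\})$. Then
{\small
\begin{align*}
\Delta_1&=AB+AC+AD+BC+BD+CE+DE-AE-B-C-D-ABC-ABD-CDE,\\
\Delta_2&=AB+AC+AD+AE+BC+CD+DE-BE-A-C-D-ABC-ACD-ADE,\\
\Delta_3&=AB+AD+BC+BD-AC-B-D-ABD-BCE+ACE+CDE-ACDE,\\
\Delta_4&=AB+BC-AC-DE-B-BCD+ACD+ADE+BDE+CDE-ABDE-ACDE,\\
\Delta_5&=AB+AD+BC+CD-AC-CE-B-D-ADE-BCD\\*
&\quad+ACE+BCE+BDE+CDE-ABCE-BCDE,\\
\Delta_6&=AB+BE+CE-AC-B-E-BDE+ACD+ADE+BCD-ABCD-ACDE,\\
\Delta_7&=AB+AC+AD+CD-BD-DE-A-C-ACD-ACE\\*
&\quad+ADE+BCE+BDE+CDE-ABDE-BCDE,\\
\Delta_8&=2AB+AC+AD+AE+BC+BD+BE-2A-2B-ABC-ABD-ABE-CDE,\\
\Delta_9&=2AB+AD+AE+BC+BD+BE-AC-DE-A-2B\\*
&\quad-ABD-ABE+CDE-BCDE,\\
\Delta_{10}&=2AB+AC+AD+BC+BD+BE-AE-CD-A-2B\\*
&\quad-ABC-ABD-BDE+ADE+CDE-ACDE.
\end{align*}}
Substitute $(xy|Z)=xZ+yZ-Z-xyZ$ in the right hand sides and compare coefficients.
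\end{proof}

\begin{prop}\label{prop:upper}
For five labelled subgroups, at most four of $\Delta_1,\ldots,\Delta_{10}$ are negative. If four are negative, they are $\Delta_3,\Delta_4,\Delta_5,\Delta_9$.
\end{prop}

\begin{proof}
Let $J=\{i:\Delta_i<0\}$. It contains none of the index sets appearing in Lemma \ref{lem:sums}. Hence it has at most one element in each of
\[
\{1,3\},\qquad\{2,4,6\},\qquad\{5,7,8\},\qquad\{9,10\},
\]
and $|J|\leq4$. Suppose $|J|=4$, so that $J$ meets all four sets.

If $1\in J$, then $5,7\notin J$, so $8\in J$. This excludes $2$ and $4$, so $6\in J$, contradicting the last identity. Therefore $3\in J$. This excludes $7$ and $8$, so $5\in J$. Now $10$ is excluded, so $9\in J$. Finally $9$ excludes $2$ and $5$ excludes $6$, so $4\in J$.
\end{proof}

The proof applies equally to arbitrary discrete random variables. From now on we often use the identity
\begin{equation}\label{eq:sym}
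I(x;y|z)-I(x;y)=I(x;z|y)-I(x;z).
\end{equation}
For instance, it gives
\begin{equation}\label{eq:ing2}
\Ing(1,2,3,4)=I(1;2|3)+I(2;3|4)+I(1;4)-I(1;2).
\end{equation}

\begin{lem}[\cite{MS}]\label{lem:six}
At most one of the six Ingleton inequalities on four given subgroups fails.
\end{lem}

\begin{proof}
The expression $\Ing(1,2,3,4)$ depends only on the choice of the outer pair $\{1,4\}$. Up to relabelling there are two cases, and the definition and (\ref{eq:ing2}) give respectively
\begin{align*}
\Ing(1,2,3,4)+\Ing(2,1,4,3)&=I(2;3|1)+I(2;3|4)+I(1;4|2)+I(1;4|3),\\
\Ing(1,2,3,4)+\Ing(1,4,3,2)&=I(1;2|3)+I(2;3|4)+I(1;4|3)+I(3;4|2).\qedhere
\end{align*}
\end{proof}

\section{Wreath Products}\label{sec:wreath}

By \cite[Lemma 1]{MTO}, the DFZ inequalities hold when the product of the first two subgroups is a subgroup. We start from the opposite hypothesis. Fix a finite group $P$ with subgroups $H,K$ such that $HK$ is \emph{not} a subgroup, and put $\ell=\log|P|$. For $n\geq2$, let
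\[
W_n=P\wr\ZZ_n=P^n\rtimes\ZZ_n.
\]

\begin{rem}\label{rem:p}
We may take for $P$ the upper unitriangular $3\times3$ matrices over $\FF_p$, with $H$ and $K$ generated by the elementary matrices in positions $(1,2)$ and $(2,3)$. If $n$ is a power of $p$, then $W_n$ is a $p$-group. Below, $n$ only needs to be large, so all our constructions can be made in $p$-groups.
\end{rem}

The sets $HK$ and $KH$ are different and have the same size. So there are $u\in H$ and $v\in K$ with $u^{-1}v\notin KH$. In particular $v\notin H$ and $u\notin K$. The group $W_n$ acts on $(P/H)^n$ and on $(P/K)^n$. Let $Y_1,\ldots,Y_4$ be the stabilizers of
\[
(vH,H,\ldots,H),\quad(H,H,\ldots,H),\quad(K,K,\ldots,K),\quad(uK,K,\ldots,K).
\]
Put $\alpha=(H,H,K,K)$ and $\beta=(vH,H,K,uK)$. Let $h_\alpha$ be the entropy vector of the stabilizers in $P$ of the four cosets in $\alpha$, and define $h_\beta$ likewise. For $S\subseteq[4]$, set $\gamma(S)=1$ if $S$ contains $\{1,2\}$, $\{3,4\}$ or $\{1,4\}$, and $\gamma(S)=0$ otherwise.

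\begin{lem}\label{lem:block}
The entropy vector of $Y_1,\ldots,Y_4\leq W_n$ is
\[
(n-1)h_\alpha+h_\beta+(\log n)\gamma.
\]
\end{lem}

\begin{proof}
Write $\alpha_S,\beta_S$ for the subtuples indexed by $S$. We first check that $\beta_S$ lies in the orbit $P\alpha_S$ exactly when $\gamma(S)=0$.

If $\gamma(S)=0$, then $S$ lies in $\{1,3\}$, $\{2,3\}$ or $\{2,4\}$, and respectively $v$, $1$ or $u$ maps $\alpha_S$ to $\beta_S$. Conversely, suppose $g\alpha_S=\beta_S$. If $S$ contained $\{1,2\}$, then $vH=H$. If it contained $\{3,4\}$, then $uK=K$. If it contained $\{1,4\}$, then $g\in vH\cap uK$, so $u^{-1}v\in KH$. All three are impossible.

The index of $\cap_{i\in S}Y_i$ is the size of the $W_n$-orbit of $(\beta_S,\alpha_S,\ldots,\alpha_S)$. This orbit is the union of the $n$ cyclic shifts of $P\beta_S\times(P\alpha_S)^{n-1}$. The shifts coincide if $\gamma(S)=0$, and are pairwise disjoint if $\gamma(S)=1$. Take logarithms.
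\end{proof}

\begin{cor}\label{cor:block}
For $Y_1,\ldots,Y_4$, each of
\[
I(1;3|2),\quad I(1;4|2),\quad I(1;4|3),\quad I(2;4|3),\quad I(2;3|4),\quad I(2;3|1,4)
\]
lies in $[0,\ell]$, while $\Ing(1,2,3,4)\leq3\ell-\log n$.
\end{cor}

\begin{proof}
For $h_\alpha$, the variables $1,2$ coincide, and so do $3,4$. Hence the six quantities and $\Ing(1,2,3,4)$ vanish on $h_\alpha$. The function $\gamma$ is $0$ on singletons and on $\{1,3\},\{2,3\},\{2,4\}$, and $1$ on all other non-empty sets. Substituting, the six quantities vanish on $\gamma$, and $\Ing(1,2,3,4)$ takes the value $-1$. On $h_\beta$, every conditional mutual information lies in $[0,\ell]$.
\end{proof}

\begin{exmp}\rm
Let $P$ be dihedral of order $8$, generated by two reflections $u,v$, with $H=\langle u\rangle$ and $K=\langle v\rangle$. Then $h_\beta$ is $2$ on singletons and $3$ on larger sets, so $\Ing(1,2,3,4)=2-\log n$. This is negative for $n\geq5$.
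\end{exmp}

If $I(1;3|2)$ and $I(1;4|2)$ vanish exactly, then $\Ing(1,2,3,4)\geq0$, by a result of Mat\'u\v{s} (see \cite[Theorem 1]{KR}). So the pairwise mutual informations of a Markov chain are constrained. We now show that a bounded error removes these constraints. Call a function of pairs $x<y$ \emph{separable} if it has the form $f(x)+g(y)$.

\begin{prop}\label{prop:markov}
Let $N\geq3$, and let $F$ be any integer-valued function on the pairs $x<y$ of $[N]$. There is an integer $m$ such that, for every $n\geq2$, the group $W_n^m$ has $N$ subgroups satisfying
\begin{align*}
&0\leq I(x;z|y)\leq m\ell&&(x<y<z),\\
&|I(x;y)-F(x,y)\log n-s_n(x,y)|\leq m\ell&&(x<y),
\end{align*}
for some separable function $s_n$.
\end{prop}

\begin{proof}
For $1\leq s<t<N$, consider the $N$ subgroups $Y_{\pi(1)},\ldots,Y_{\pi(N)}$ of $W_n$, where
\[
\pi(x)=1\ \ (x<s),\qquad\pi(s)=2,\qquad\pi(x)=3\ \ (s<x\leq t),\qquad\pi(x)=4\ \ (x>t).
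\]
We call this the \emph{block} $(s,t)$. Since $\pi$ is non-decreasing, $I(x;z|y)$ for $x<y<z$ is either zero or one of the first four quantities of Corollary \ref{cor:block}. So it lies in $[0,\ell]$.

Write $[\,\cdot\,]$ for the indicator of a condition.

\begin{claim}
In the block $(s,t)$, for $x<y$, the quantity $I(x;y)$ is the sum of $[x=s][y>t]\log n$, a separable function, and a number in $[0,\ell]$.
\end{claim}

We treat the three terms of Lemma \ref{lem:block} in turn. On $h_\alpha$, the mutual information is $\log(|P|/|H|)$ if $y\leq s$, it is $\log(|P|/|K|)$ if $x>s$, and it is a third constant otherwise. It is thus a linear combination of $1$, $[y\leq s]$ and $[x>s]$, which is separable. The contribution of $h_\beta$ lies in $[0,\ell]$. On $\gamma$, the mutual information is $-\gamma(\{\pi(x),\pi(y)\})$, and
\[
\gamma(\{\pi(x),\pi(y)\})=[y=s]+[x\leq t<y]-[x=s][y>t].
\]
Since $[x\leq t<y]=[y>t]-[x>t]$ is separable, the claim follows.

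Choose an integer $M$ such that all the numbers
\[
w(s,t)=F(s,t+1)-F(s,t)+M
\]
are positive. Take the direct product of $w(s,t)$ copies of each block $(s,t)$, and let $m=\sum w(s,t)$. The first bound is immediate. For the second, the claim gives as coefficient of $\log n$, apart from separable terms,
\[
\sum_{x<t<y}w(x,t)=F(x,y)-F(x,x+1)+M(y-x-1).
\]
This differs from $F(x,y)$ by a separable function.
\end{proof}

\section{Group Violations}\label{sec:viol}

\subsection{Violations in five Subgroups}
We first show that Proposition \ref{prop:upper} is sharp.

\begin{prop}\label{prop:four}
For suitable $n_1,n_2,n_3$, the group $W_{n_1}\times W_{n_2}\times W_{n_3}$ has five subgroups for which $\Delta_3,\Delta_4,\Delta_5,\Delta_9$ are all negative. For every prime $p$, it can be taken to be a $p$-group.
\end{prop}

\begin{proof}
We specify the subgroups $(A,B,C,D,E)$ in each factor, and write $\Ing$ for $\Ing(1,2,3,4)$ in that factor. The identities below follow by substitution, using (\ref{eq:sym}) and (\ref{eq:ing2}). The bounds come from Corollary \ref{cor:block}.

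In the first factor take $(Y_1,Y_2,Y_4,Y_3,W_{n_1})$. Then
\begin{align*}
\Delta_4=\Delta_9&=\Ing\leq3\ell-\log n_1,\\
\Delta_3&=I(1;3|2)+I(1;4|3)\leq2\ell,\\
\Delta_5&=I(1;4|2)+I(2;3|4)+I(2;4|3)\leq3\ell.
\end{align*}

In the second factor take $(Y_1,Y_2,Y_4,Y_3,Y_3)$. By the chain rule,
\[
I(2;3|4)+I(1;2|3,4)=I(1;2|4)+I(2;3|1,4).
\]
Hence
\begin{align*}
\Delta_3&=\Ing\leq3\ell-\log n_2,\\
\Delta_5&=I(1;4|2)+I(2;4|3)+I(2;3|1,4)\leq3\ell.
\end{align*}

In the third factor take $(Y_2,Y_1,W_{n_3},Y_4,Y_3)$. Then
\[
\Delta_5=\Ing\leq3\ell-\log n_3.
\]

Each $\Delta_i$ is additive over the factors. First choose $n_3$ with $\log n_3>9\ell$. Then the total $\Delta_5$ is negative for all $n_1,n_2$. Next choose $n_2$ so large that the total $\Delta_3$ is negative for all $n_1$. Finally choose $n_1$ so large that the totals $\Delta_4$ and $\Delta_9$ are negative. The last statement follows from Remark \ref{rem:p}.
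\end{proof}

\subsection{Violations in $N$ Subgroups}
For $k\geq4$, Kinser's inequality \cite{Kinser} can be written as $\kappa_k\geq0$, where
\[
\kappa_k(x_1,\ldots,x_k)=\sum_{i=2}^{k-2}I(x_1;x_i|x_{i+1})+I(x_2;x_{k-1}|x_k)+I(x_1;x_k)-I(x_1;x_2).
\]
By (\ref{eq:ing2}), $\kappa_4=\Ing$. By (\ref{eq:sym}), $\kappa_5$ is $\Delta_1$ with $(A,B,C,D,E)=(x_1,x_3,x_2,x_4,x_5)$.

\begin{prop}\label{prop:all}
Let $N\geq4$. There is an integer $m$ such that, for all large $n$, the group $W_n^m$ has $N$ subgroups with the following properties.
\begin{enumerate}
\item $\kappa_k(x_1,\ldots,x_k)<0$ for all $4\leq k\leq N$ and all $x_1<\cdots<x_k$. In particular, every four of the subgroups violate the Ingleton inequality, and every five violate the first DFZ inequality, in the orders just given.
\item $\Delta_2<0$ for $(A,B,C,D,E)=(x_3,x_1,x_2,x_4,x_5)$, whenever $x_1<\cdots<x_5$.
\end{enumerate}
\end{prop}

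\begin{proof}
Apply Proposition \ref{prop:markov} with $F(x,y)=xy$. Write $I_{ij}=I(x_i;x_j)$, and $O(1)$ for terms bounded independently of $n$. By (\ref{eq:sym}), for $i<j<r$,
\[
I(x_i;x_j|x_r)=I_{ij}-I_{ir}+O(1).
\]
The sum in $\kappa_k$ therefore telescopes, and
\begin{align}
\kappa_k&=I_{1k}+I_{2,k-1}-I_{1,k-1}-I_{2k}+O(1)\nonumber\\
&=-(x_2-x_1)(x_k-x_{k-1})\log n+O(1),\label{eq:value}
\end{align}
because the separable parts cancel.

For $\Delta_2$, the term $(AB|C)=I(x_1;x_3|x_2)$ is $O(1)$. The separable parts cancel again, and
\begin{align*}
\Delta_2&=(I_{23}-I_{24})+(I_{34}-I_{35})+(I_{15}-I_{13})+O(1)\\
&=-\big((x_2-x_1)(x_4-x_3)+(x_3-x_1)(x_5-x_4)\big)\log n+O(1).
\end{align*}
There are finitely many tuples, so all these values are negative for large $n$.
\end{proof}

Together with Lemma \ref{lem:six} and Remark \ref{rem:p}, this gives the exact maximum.

\begin{cor}
Among the $6\binom N4$ Ingleton inequalities on quadruples of $N$ subgroups, the largest number that can fail simultaneously is $\binom N4$. It is attained in a $p$-group for every prime $p$.
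\end{cor}

\subsection{Violations which need $k$ Subgroups}
In $S_4$, it takes five subgroups to obtain a violation. We now produce this behaviour for any $k\geq4$ in place of five, and on all subsets at once.

\begin{prop}\label{prop:k}
Let $N\geq k\geq4$, and let $p$ be a prime. There is a finite $p$-group with $N$ subgroups such that every $k$ of them violate a linear rank inequality, while every $k-1$ of them satisfy all linear rank inequalities.
\end{prop}

\begin{proof}
Let $\Lambda_k(x_1,\ldots,x_k)$ be $\Ing(x_1,x_2,x_3,x_4)$ with every term conditioned also on $x_5,\ldots,x_k$. Then $\Lambda_k\geq0$ is a linear rank inequality, namely the Ingleton inequality in a quotient space.

\begin{claim}
For $4\leq k\leq N$, some $p$-group has $N$ subgroups with $\Lambda_k<0$ on all increasing $k$-tuples.
\end{claim}

For $k=4$ this is Proposition \ref{prop:all}. Suppose that $G_1,\ldots,G_N\leq G$ work for $k<N$. For $k<e\leq N$, let $L^{(e)}$ be the group $G^N$ with the following subgroups: the $e$th is the diagonal, and for $i\neq e$ the $i$th is $\{g:g_i\in G_i\}$.

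Consider $x_1<\cdots<x_{k+1}$ in $L^{(e)}$. If $x_{k+1}<e$, the variables are independent, so $\Lambda_{k+1}=0$. If $x_{k+1}=e$, conditioning on it means intersecting with the diagonal. Then $\Lambda_{k+1}$ equals $\Lambda_k(x_1,\ldots,x_k)$ computed in $G$, which is negative.

Now form $\prod_e(L^{(e)})^{m_e}$, choosing $m_{k+1},\ldots,m_N$ in this order. Take each $m_e$ so large that, on all tuples ending in $e$, its factor outweighs the earlier ones. Later factors contribute nothing to these tuples. This proves the claim.

Let $h$ be the entropy vector given by the claim. Choose a power $q\geq N$ of $p$ and distinct $t_1,\ldots,t_N\in\FF_q$. Let $U_j$ be the additive group of polynomials over $\FF_q$ of degree less than $j$, with the $N$ subgroups defined by vanishing at $t_i$. Its entropy vector is $(\log q)u_j$, where $u_j(R)=\min(|R|,j)$ is a rank function of subspaces. For $j\leq k-3$, conditioning on $k-4$ variables makes the remaining ones identical or constant. So $\Lambda_k$ vanishes on $u_j$.

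Multiplying our group by a power of $U_1\times\cdots\times U_{k-3}$ gives the entropy vector
\[
h'=h+\lambda(u_1+\cdots+u_{k-3}),
\]
with $\lambda$ as large as we wish, and leaves $\Lambda_k$ unchanged. It remains to prove the following.

\begin{claim}
For large $\lambda$, the restriction of $h'$ to any set $T$ of size $k-1$ is a non-negative combination of rank functions of subspaces.
\end{claim}

For $\emptyset\neq S\subseteq T$, let $b_S(R)=[R\cap S\neq\emptyset]$. This is the rank function obtained by placing one line at all positions of $S$, and the zero space elsewhere. By M\"obius inversion, $h=\sum_S\mu_Sb_S$ on $T$, where
\[
h(T)-h(T\setminus R)=\sum_{\emptyset\neq S\subseteq R}\mu_S.
\]
Here $\mu_{\{i\}}=h(T)-h(T\setminus\{i\})\geq0$ and $\mu_{\{i,j\}}=I(i;j|T\setminus\{i,j\})\geq0$. Put $\sigma=\sum_{|S|\geq3}b_S$. For some $\nu\geq0$, the function $h+\nu\sigma$ is then a non-negative combination of the $b_S$.

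On the other hand,
\[
\sigma(R)=\sum_{r\geq3}\left(\binom{k-1}{r}-\binom{k-1-|R|}{r}\right).
\]
This is a non-decreasing concave function of $|R|$, which vanishes at $0$ and is constant for $|R|\geq k-3$. So it is a combination of $u_1,\ldots,u_{k-3}$, and for large $\lambda$ the function $\lambda(u_1+\cdots+u_{k-3})-\nu\sigma$ is a non-negative combination of them. Adding $h+\nu\sigma$ proves the claim for $T$, and there are finitely many sets $T$.
\end{proof}

\subsection{Patterns of Violations}
The \emph{pattern} of $N$ subgroups is the set of four-element subsets of $[N]$ on which some Ingleton inequality fails. By Proposition \ref{prop:all}, the complete pattern occurs. This cannot be improved to all $2^{\binom N4}$ patterns.

\begin{prop}
As $N\to\infty$, the number of patterns of $N$ subgroups of finite groups is $2^{\Theta(N^3\log N)}$. The same holds for $p$-groups, for each prime $p$.
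\end{prop}

\begin{proof}
The pattern is determined by the signs of $M=6\binom N4$ linear forms in the values $h(S)$ with $1\leq|S|\leq3$. There are $d\leq N^3$ such values. Now $M$ linear forms on $\mathbb R^d$ have at most $(2M+1)^d$ sign vectors. This follows by induction, since a new hyperplane splits only faces which it meets, each into at most three. The upper bound follows.

For the lower bound, let $r=\lfloor N/4\rfloor$, and take four consecutive intervals $J_1,J_2,J_3,J_4$ of length $r$ in $[N]$. Start from a $p$-group given by Proposition \ref{prop:all}. By (\ref{eq:value}), if $n$ is large, then for all $(x,y,z)\in J_1\times J_2\times J_3$ the numbers $-\Ing(x,y,z,t)$, $t\in J_4$, are positive and increase with $t$ in steps larger than $\log p$. By Lemma \ref{lem:six}, the other five Ingleton inequalities hold on these quadruples.

For such a triple $(x,y,z)$, consider $\ZZ_p^2$ with three distinct subgroups of order $p$ at positions $x,y,z$, and the whole group elsewhere. Its entropy vector is a multiple of a rank function, so multiplying by this group decreases no Ingleton expression. On $J_1\times J_2\times J_3\times J_4$, it adds $\log p$ to each $\Ing(x,y,z,t)$. It leaves $\Ing$ unchanged on the other quadruples of this product, since its three non-constant variables are pairwise independent.

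By taking a suitable number of copies, we can therefore make the set of $t\in J_4$ with $\{x,y,z,t\}$ in the pattern equal to any of the $r+1$ final segments of $J_4$. These choices are independent for the $r^3$ triples, which gives $(r+1)^{r^3}$ patterns.
\end{proof}

\begin{rem}
We have not classified the pairs and triples of DFZ inequalities which can fail together. For example, we do not know whether $\Delta_1$ and $\Delta_2$ can both be negative for one labelling. Nor do we know whether Proposition \ref{prop:all} has an analogue for $\Delta_3,\ldots,\Delta_{10}$.
\end{rem}

\end{document}
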